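# Single-input control and phase transition for finite-state nonlinear dynamics on temporal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structural theory of controlling temporal networks assumes linear dynamics. Here we treat nonlinear dynamics with finitely many states per node, for a controller who knows the links and update rules in advance. We first consider an arbitrary temporal network whose rules are drawn independently at random for every node and time step. We prove a percolation condition under which the inputs can steer the entire network from every initial state onto every free trajectory. We then allow arbitrary rules, on sparse random networks whose nodes choose new in-neighbors uniformly at each step. We assume that the initial states are attracted to a stable interior fixed point of the mean-field map. With high probability, one input then steers all $N$ nodes from one prescribed state onto the trajectory of another, in any time much longer than $N\ln N$. For Boolean rules this model has a phase transition at average sensitivity $\lambda=1$. Below it, one input sets only a bounded number of nodes independently on subexponential time scales. Above it, one input sets a finite fraction of the nodes, and the steering time is of order $N$.

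## I. Introduction

Regulatory, neural and social systems are nonlinear, and their interactions change over time. The network approach to control has concentrated on the second difficulty. Building on structural controllability [1, 2], Pósfai and Hövel showed that the controllable subspace of a linear temporal network is determined by its independent time-respecting paths [3]. For uncorrelated random snapshots, they found that a single input controls a finite fraction of the nodes once the average degree exceeds one. Later work examined control energy and temporal correlations, again for linear dynamics [4, 5].

For nonlinear dynamics, paths alone do not decide the question [6]. Suppose that node $B$ becomes active only when both $A$ and $C$ were active. As long as $C$ is silent, the link from $A$ to $B$ transmits nothing.

The main structural result for nonlinear systems states that overriding a feedback vertex set drives a dissipative network onto any of its own trajectories [7, 8]. This needs no knowledge of the rules, but it can require a finite fraction of the nodes. For Boolean networks there are exact criteria of exponential size [9], hardness results [10], numerical evidence for small control sets [11], and specially constructed parity networks that need only one control node [12]. It is also known that chaos helps to reach targets in low dimensions [13], and that chaotic networks amplify differences between input streams [14]. To our knowledge, it has remained open what one input can achieve in a large random temporal network with general nonlinear rules.

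In this paper we answer that question for finite-state dynamics and a controller with full advance knowledge. Section II treats arbitrary networks with random rules. Section III treats arbitrary rules on uniformly rewired networks with a stable interior mean-field state. There, one input suffices to put the whole network on a prescribed trajectory. For Boolean rules, a giant controllable subnetwork appears at the order–chaos transition of Derrida and Pomeau [15], which in general differs from the linear threshold. All proofs are in the Supplementary Information.

## II. Structural controllability of nonlinear temporal networks

We use the layered representation of a temporal network with $N$ nodes and times $0,\dots,T$ [3]. Layer $t$ consists of the *points* $(i,t)$, and links join consecutive layers. Each node has a state in an alphabet $\Sigma$ of size $q\ge2$. If $(i,t)$ receives links from $j_1,\dots,j_k$, then

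$$x_i(t)=\varphi_{i,t}\big(x_{j_1}(t-1),\dots,x_{j_k}(t-1)\big),\tag{1}$$

where $\varphi_{i,t}:\Sigma^k\to\Sigma$ is its *rule*. At designated *intervention points*, in layers $t\ge 1$, the controller may overwrite this value. For a single input $v$, these points are $(v,1),\dots,(v,T)$.

Let $\Phi_T(x)$ be the state at time $T$ when the system runs freely from $x$. Let $R_T(x)$ be the set of states that the controller can produce at that time. We study two goals.

* We say that $x$ can be **steered onto** $x'$ in time $T$ if $\Phi_T(x')\in R_T(x)$. All $N$ nodes then agree exactly with the free trajectory of $x'$. By copying its values at later intervention points, the controller keeps them in agreement forever.
* A set of nodes is **controllable** from $x$ if every assignment of states to it occurs in some element of $R_T(x)$. The largest size of such a set is $N_C(x,T)$.

The second goal is the one studied in [3]. It usually cannot include all nodes, since a node without incoming links in the last step cannot be moved. The first goal is that of feedback vertex set control, attained exactly and in finite time. For linear systems it amounts to null controllability.

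Structural controllability assigns generic weights to the links. Correspondingly, we call the rules *generic* if all entries of all the tables $\varphi_{i,t}$ are independent, with a common nondegenerate law $\pi$ on $\Sigma$.

With such rules we associate a site percolation process. Each point in layers $1,\dots,T$ is open independently with probability $\rho=1-\sum_a\pi(a)^2$, and all of layer $0$ is open. Let $\mathcal A$ be the event that a path of open points leads from an intervention point to layer $T$. Let $\mathcal B$ be the event that such a path leads from layer $0$ to layer $T$.

**Theorem 1.** *Fix any temporal network and any set of intervention points, and let the rules be generic.*

*(a) For every $x$ and $r>0$, $\Pr(|R_T(x)|<r)\le r\Pr(\mathcal A^c)$.*

*(b) With probability at least $1-[q^{5N}\Pr(\mathcal B\setminus\mathcal A)]^{1/2}$, every $x$ can be steered onto every $x'$ in time $T$.*

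*(c) Suppose that every point in layers $D,\dots,T$ ends a path of at most $D$ points that starts at an intervention point. If $\lfloor T/D\rfloor\ge7N\rho^{-D}\ln q$, the conclusion of (b) holds with probability at least $1-q^{-N}$.*

The network may be static or arbitrarily correlated. For fixed $\pi$, if one input reaches every node in $O(\ln N)$ steps in the sense of (c), it steers the whole network in polynomial time.

Part (a) connects to the independent path theorem. If $n$ is the maximum number of independent paths from intervention points to layer $T$, then $|R_T(x)|\le q^n$ by Menger's theorem. For uniform $\pi$ we also have $\Pr(\mathcal A^c)\le(T/q)^n$. Hence $\log_q|R_T(x)|\to n$ in probability as $q\to\infty$, in agreement with the large-alphabet max-flow theorem of Riis and Gadouleau [16].

## III. Analytical results for model networks

We now drop the assumption of generic rules. A *rule ensemble* is any distribution of pairs $(k,\varphi)$, with $\varphi:\Sigma^k\to\Sigma$ and $\langle k\rangle<\infty$, that does not depend on $N$. The rule may be a deterministic function of $k$. Every point with $t\ge1$ independently draws $(k,\varphi)$, and then draws $k$ in-neighbors uniformly with replacement. This is an uncorrelated model as in [3], with arbitrary in-degrees and asymptotically Poisson out-degrees. There is a single input $v$.

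Let $m(x)$ be the empirical distribution of the node states. The *mean-field map* $f$ sends a distribution $m$ to the law of $\varphi(\xi_1,\dots,\xi_k)$, where the $\xi_j$ are independent with law $m$.

**Standing assumption.** The map $f$ has a fixed point $\pi$ of full support, at which its Jacobian on the simplex has spectral radius less than one.

We fix a compact subset $\mathcal M$ of the basin of attraction of $\pi$, and call $x$ *admissible* if $m(x)\in\mathcal M$. Unless stated otherwise, initial states are chosen before the network is drawn. "With high probability" (w.h.p.) refers to $N\to\infty$, uniformly over admissible states. The positive constants $c,C$ may change from line to line, but do not depend on $N$ or $T$. We always take $N$ large.

**Theorem 2.** *Consider any finite alphabet and any rule ensemble satisfying the standing assumption. If $x,x'$ are admissible and $T/(N\ln N)\to\infty$, then w.h.p. a single input steers $x$ onto $x'$ in time $T$.*

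For the remaining results let $\Sigma=\{0,1\}$, and identify $m$ and $\pi$ with the density of ones. An argument of a rule is *pivotal* if flipping it changes the output. The average sensitivity [17] is

$$\lambda=\mathbb E\,[\text{number of pivotal arguments of }\varphi\text{ at }\xi],\qquad \xi_j\sim\mathrm{Bernoulli}(\pi)\text{ independent}.\tag{2}$$

Let $H(x,T)$ be the entropy, in bits, of the final state under a uniformly random input signal, with the network and rules held fixed.

**Theorem 3.** *Consider a Boolean ensemble satisfying the standing assumption, and an admissible $x$.*

*(a) If $\lambda<1$, then $\mathbb E N_C(x,T)\le C$ for all $T\le e^{cN}$.*

*(b) If $\lambda>1$, $T/\ln N\to\infty$ and $T\le e^{cN}$, then w.h.p.*
$$c\min(T,N)\le N_C(x,T)\le\min(T,N).$$

*(c) If $\lambda>1$, there is $\tau_0>0$ such that, for $T/\ln N\to\infty$ and $T\le\tau_0N$,*
$$H(x,T)/T\to S\quad\text{in probability},\tag{3}$$
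*where $S$ is the positive solution of $S=1-e^{-\lambda S}$.*

Equation (3) is the nonlinear counterpart of the linear growth law of [3], with the sensitivity replacing the average degree. Above the transition we can also determine the order of the steering time.

**Theorem 4.** *Consider a Boolean ensemble satisfying the standing assumption, with $\lambda>1$. There are constants $0<\tau_0<\tau_1<\tau_2$ with the following properties.*

*(a) If $x,x'$ are admissible and $T\ge\tau_1N$, then $x$ can be steered onto $x'$ with probability at least $1-e^{-cN}$.*

*(b) If $T\le\tau_0N$ and all entries of $x,x'$ are independent Bernoulli$(\pi)$, then w.h.p. $R_T(x)\cap R_T(x')=\emptyset$. Moreover, for $T\le e^{cN}$ the map $\Phi_T$ takes at least $e^{cN}$ values w.h.p.*

*(c) Suppose that $\pi$ attracts all of $[0,1]$ and $T\ge\tau_2N$. Then w.h.p. every $x$ can be steered onto every $x'$ simultaneously, and one set of at least $cN$ nodes is controllable from all $2^N$ initial states.*

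Thus, under the assumptions of (c), the free network keeps exponentially many distinct trajectories for an exponentially long time, and one node can select any of them.

## IV. Controllability of specific dynamics

We compare four dynamics on the same network, with Poisson in-degrees of mean $\langle k\rangle>1$. The linear theory predicts a giant controllable subspace in every case.

*Parity.* Here $f(m)=(1-e^{-2\langle k\rangle m})/2$ has a stable positive fixed point, and $\lambda=\langle k\rangle$. The slope $S$ is the one found in [3].

*Kauffman rules.* For generic Boolean rules $f\equiv\pi$ and $\lambda=2\pi(1-\pi)\langle k\rangle$. With unbiased rules the transition moves to $\langle k\rangle=2$. Above it, all parts of Theorem 4 apply.

*Activation with saturation.* Let a node become active if exactly one of its incoming links comes from an active node. Then $f(m)=\langle k\rangle me^{-\langle k\rangle m}$, so $\pi=\ln\langle k\rangle/\langle k\rangle$ and $f'(\pi)=1-\ln\langle k\rangle$. A link is pivotal when at most one other link is active, which gives $\lambda=1+\ln\langle k\rangle$. This deterministic rule has a giant controllable subnetwork for all $1<\langle k\rangle<e^2$.

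*Contagion.* Let a node become active if any in-neighbor is active. Then $f(m)=1-e^{-\langle k\rangle m}$ and $\lambda=f'(\pi)<1$, so Theorem 3(a) applies however large the degree is. By Russo's formula [18], $\lambda=f'(\pi)$ for every ensemble of nondecreasing rules. All such ensembles are therefore subcritical at a stable interior fixed point.

## V. Conclusions

For the finite-state systems studied here, nonlinearity does not prevent one node from steering an entire temporal network. In the Boolean model, the number of nodes that can be set independently is governed by the sensitivity of the rules, and can be bounded even when the network percolates.

Our proofs show that control signals exist, but give no efficient way to find them. They also need fresh randomness at each step, in the rules for Theorem 1 and in the links for Theorems 2–4. Networks in which both persist remain open, as do the critical case of Theorem 3 and the exact saturation value of $N_C/N$.

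## VI. Supplementary Information

### A. Structural controllability of nonlinear temporal networks

#### 1. Random interventions

The following setup applies to both Sections II and III. Let $G$ consist of the rules and incoming links of all points *except* the intervention points. Then $R_T(x)$ is determined by $G$.

Let $K_x$ be the conditional law of $\Phi_T(x)$ given $G$. The values that the intervention points take when left alone form a possible control signal, so $K_x$ is supported on $R_T(x)$.

Two *replicas* are runs that share $G$ but use independent draws at the intervention points. Let $Q(x,x')=\mathbb E\sum_yK_x(y)K_{x'}(y)$. This is the probability that replicas started at $x$ and $x'$ agree at time $T$.

**Lemma 1.** *We have*
$$\Pr\big(\Phi_T(x')\notin R_T(x)\big)\le\mathbb E\|K_x-K_{x'}\|_{\rm TV}\le\tfrac12q^{N/2}\big[Q(x,x)+Q(x',x')-2Q(x,x')\big]^{1/2}.$$

*Proof.* The first probability is $\mathbb EK_{x'}(R_T(x)^c)$, while $K_x(R_T(x)^c)=0$. The bracket equals $\mathbb E\|K_x-K_{x'}\|_2^2$, so the second inequality is Cauchy–Schwarz. ∎

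This use of collision probabilities is familiar from the leftover hash lemma [19].

#### 2. Proof of Theorem 1

Expose two replicas layer by layer. At an ordinary point with equal arguments, the outputs agree. If the arguments differ, the replicas read different table entries and disagree with probability $\rho$. At an intervention point they use independent tables, and again disagree with probability $\rho$. These events are conditionally independent across a layer.

The disagreeing points are therefore distributed as the points reached by open paths from the intervention points and from the initial disagreements. This is the usual mapping of damage spreading to percolation [20]. It gives

$$Q(x,x)=\Pr(\mathcal A^c),\qquad Q(x,x')\ge\Pr(\mathcal A^c)-\Pr(\mathcal B\setminus\mathcal A).$$

Part (a) follows from $|R_T(x)|\ge\|K_x\|_2^{-2}$ and Markov's inequality. By Lemma 1, each pair fails with probability at most $[q^N\Pr(\mathcal B\setminus\mathcal A)]^{1/2}$. Summing over the $q^{2N}$ pairs proves (b).

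For (c), let $Z_t$ be the set of points in layer $t$ joined to layer $T$ by a path whose points after layer $t$ are all open. It is determined by the layers after $t$. If $Z_t\ne\emptyset$, take its first point and a fixed path of at most $D$ points leading to it from an intervention point.

Let $E_t$ be the event that $Z_t\neq\emptyset$ and this path is not entirely open. It is determined by the layers after $t-D$. Given the layers after $t$, its probability is at most $1-\rho^D$. On $\mathcal B\setminus\mathcal A$, the event $E_t$ occurs for each of the $\lfloor T/D\rfloor$ times $t=T,T-D,\dots$ that are at least $D$. Hence

$$\Pr(\mathcal B\setminus\mathcal A)\le(1-\rho^D)^{\lfloor T/D\rfloor}\le q^{-7N}.\qquad∎$$

### B. Analytic solution for model networks

#### 1. Mean-field dynamics

Since $\langle k\rangle<\infty$, the map $f$ is continuously differentiable and Lipschitz. By stability, there are a norm and $\eta<1$ such that $\|f(m)-\pi\|\le\eta\|m-\pi\|$ on the *window* $W=\{m:\|m-\pi\|\le\delta\}$, for every sufficiently small $\delta$.

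**Lemma 2.** *For each such $\delta$ there are $t_0$ and $c>0$ with the following property. From an admissible state, under free evolution or any fixed signal, $m(x(t))\in W$ for all $t_0\le t\le T$ with probability at least $1-Te^{-cN}$. From a state with $m(x)\in W$ this holds with $t_0=0$. Moreover, $\mathbb E\|m(x(t))-\pi\|\le C/\sqrt N$ for $(\ln N)^2\le t\le N^2$.*

*Proof.* Given $x(t-1)$, the nodes other than $v$ are independent with law $f(m(x(t-1)))$. The one-step error $\|m(x(t))-f(m(x(t-1)))\|$ thus has mean $O(N^{-1/2})$. By Hoeffding's inequality, it exceeds any fixed $\zeta>0$ with exponentially small probability.

By compactness, some iterate $f^{t_0}$ maps $\mathcal M$ into the window of radius $\delta/2$. For small $\zeta<(1-\eta)\delta$, a trajectory with errors at most $\zeta$ is in $W$ at time $t_0$ and stays there. The last claim follows by iterating the contraction in expectation. ∎

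**Lemma 3.** *Let $\mu,\mu'$ be products of $N$ distributions on a fixed finite set. Suppose that all entries of all factors are at least $\kappa>0$, and that corresponding factors differ by at most $a/\sqrt N$. Then $\sum_z\min(\mu(z),\mu'(z))\ge\gamma$, where $\gamma=\gamma(\kappa,a)>0$.*

*Proof.* The affinity $\sum\sqrt{\mu\mu'}$ is multiplicative, and each factor contributes $1-O(1/N)$. By Cauchy–Schwarz, its square is at most $2\sum\min(\mu,\mu')$. ∎

#### 2. Loss of memory: proof of Theorem 2

We show that hiding the rules of one node erases the initial state. Going backward in time, each step destroys a fraction $1/N$ of the information about microscopic details. Entropy contraction of this kind is known for reversible circuits with noise at every site [21]. Here we average over the earlier snapshots, which makes it available for irreversible rules.

Steering in time $T$ implies steering at all later times, so assume $T\le N^2$. Let $X_0$ be $x$ or $x'$ with equal probability. Let $X_t$ be the free trajectory, and put $Y=X_T$ and $\nu_t=f(m(X_{t-1}))$. Write $G_t$ for the part of $G$ in layer $t$. Given $\nu_t$, the state $X_t$ has law $\nu_t^{\otimes N}$, and $(\nu_t,X_t)$ is independent of $G_{>t}$. Define the mutual informations, in nats,

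$$J_t=I(X_t;Y\mid G_{>t}),\qquad J_t'=I(X_t;Y\mid\nu_t,G_{>t}).$$

*Step 1: contraction.* We claim that, for $1\le t<T$,

$$J_{t-1}\le J_t-J_t'/N.\tag{4}$$

Write $X_t^{-i}$ for $X_t$ without coordinate $i$. Given $(X_{t-1},G_{\ge t})$, the vector $X_t^{-v}$ is known and $X_t(v)$ has law $\nu_t$. The conditional law of $Y$ therefore depends only on $(X_t^{-v},\nu_t,G_{>t})$. Hence

$$H(Y\mid X_{t-1},G_{\ge t})=H(Y\mid X_t,G_{>t})+a_v,\qquad a_i:=I(X_t(i);Y\mid X_t^{-i},\nu_t,G_{>t}).$$

Since $H(Y\mid G_{\ge t})\le H(Y\mid G_{>t})$, we obtain $J_{t-1}\le J_t-a_v$.

Permute the coordinates of $X_t$, and relabel accordingly the sources of the links into layer $t+1$. This preserves the joint law and leaves $Y$ unchanged, so all the $a_i$ are equal.

For independent variables $\xi_i$ and any $Y$, the chain rule gives

$$I(\xi;Y)=\sum_iI(\xi_i;Y,\xi_{<i})\le\sum_iI(\xi_i;Y\mid\xi^{-i}).\tag{5}$$

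Applying this conditionally on $(\nu_t,G_{>t})$ yields $J'_t\le Na_v$, which proves (4).

*Step 2: a time with little information.* The variable $\nu_t$ takes at most $(N+1)^q$ values, so $J_t\le J_t'+h$ with $h=q\ln(N+1)$. By (4),

$$J_{t-1}-h\le(1-1/N)(J_t-h).$$

As $J_{T-1}\le N\ln q$, it follows that $J_{\lfloor T/2\rfloor}\le h+1$. Summing (4) over $T/4<t\le T/2$ now gives a time $t$ in that range with $J_t'=O(N\ln N/T)=o(1)$. Fix this $t$.

*Step 3: removing the dependence on $\nu_t$.* Let $L(z)$ be the law of $Y$ given $G_{>t}$ when the state at time $t$ is $z$. Put

$$M_p=\sum_zp^{\otimes N}(z)L(z),\qquad e(p)=\mathbb E\sum_zp^{\otimes N}(z)\|L(z)-M_p\|_{\rm TV}.$$

Pinsker's inequality gives $\mathbb Ee(\nu_t)\le\sqrt{J_t'/2}=o(1)$.

Fix a large $a$, and let $B=\{p:\|p-\pi\|\le a/\sqrt N\}$. By Lemma 2, $\Pr(\nu_t\notin B)\le C/a\le1/2$. Hence some deterministic $p_*\in B$ has $e(p_*)=o(1)$.

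For $p\in B$, apply the triangle inequality to $M_p$, $L(z)$ and $M_{p_*}$, and sum over $z$ with weights $\min(p^{\otimes N}(z),p_*^{\otimes N}(z))$. Lemma 3 gives

$$\gamma\,\mathbb E\|M_p-M_{p_*}\|_{\rm TV}\le e(p)+e(p_*).$$

Consequently $\mathbb E\|L(X_t)-M_{p_*}\|_{\rm TV}\le C/a+o(1)$. Now $K_x=\mathbb E[L(X_t)\mid G,X_0=x]$, and $M_{p_*}$ is determined by $G$. By convexity,

$$\mathbb E\|K_x-K_{x'}\|_{\rm TV}\le2C/a+o(1).$$

Since $a$ is arbitrary, Lemma 1 completes the proof. ∎

#### 3. Spreading of differences

From now on the rules are Boolean. Consider a set of nodes of density $d\to0$, outside which the density of ones tends to $\pi$. For a point in the next layer, dominated convergence and $\langle k\rangle<\infty$ give

$$\begin{aligned}\Pr(\text{at least two links come from the set})&=o(d),\\ \Pr(\text{exactly one does, and it is pivotal})&=(\lambda+o(1))\,d.\end{aligned}\tag{6}$$

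The *type* of a pair of states is $z=(m,m',d)$, consisting of the two densities and the fraction of disagreeing nodes. Under a common snapshot, the output pairs at nodes other than $v$ are independent. Their law is described by

$$\Psi(z)=(f(m),f(m'),\theta(z)),$$

where $\theta$ is the probability of disagreement. Like $f$, the map $\Psi$ is continuously differentiable.

On the slice $m=m'=\pi$, put $\sigma^2=\pi(1-\pi)$ and use the correlation $r=1-d/(2\sigma^2)$. The $\pi$-biased Fourier expansion [18, Ch. 8] shows that $\Psi$ acts as $r\mapsto g(r)=\sum_jw_jr^j$, where

$$w_0=\sigma^{-2}\operatorname{Var}\hat\varphi(\emptyset),\qquad w_j=\sigma^{-2}\,\mathbb E\sum_{|A|=j}\hat\varphi(A)^2\quad(j\ge1).$$

Parseval's identity gives $\sum w_j=1$, and the total influence formula gives $\sum jw_j=\lambda$.

For $\lambda>1$, the function $g$ thus generates a supercritical Galton–Watson process $Z_n$. Its extinction probability $r_*\in[0,1)$ satisfies $0\le g'(r_*)<1$, and $Z_n$ tends to $0$ or $\infty$ almost surely [22]. Therefore

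$$g^{\circ n}(r)=\mathbb E\,r^{Z_n}\to r_*\quad\text{uniformly on compact subsets of }(-1,1).\tag{7}$$

**Lemma 4.** *If $\lambda>1$, there are $\lambda'>1$ and $0<\varepsilon<\sigma^2$ such that, for all small $\delta$ and all types with $m,m'\in W$,*
$$\min(\theta,1-\theta)\ge\lambda'\min(d,1-d,\varepsilon).$$

*Proof.* Fix $1<\lambda'<\lambda$. We first show that $\min(\theta,1-\theta)\ge\lambda'\min(d,1-d)$ when $\min(d,1-d)$ is at most a small $\varepsilon_0$. For $d$ near $0$ this follows from (6).

Values of $d$ near $1$ occur only if $\pi=1/2$. If $\theta(\frac12,\frac12,1)\in(0,1)$, continuity gives the bound. Otherwise, complementing all arguments either almost surely preserves the output or almost surely flips it. Complementing the second state then preserves $\min(\theta,1-\theta)$ and replaces $d$ by $1-d$, which returns us to the first case.

For $\varepsilon_0\le d\le1-\varepsilon_0$ on the slice, we have $|r|<1$. Hence $|g(r)|<1$ and $0<\theta<1$. By compactness, $\min(\theta,1-\theta)$ is bounded below in this range for all small $\delta$. It remains to take $\varepsilon$ small. ∎

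Define the *separation* of a pair as $\Delta=N\min(d,1-d)$, and fix $1<\lambda''<\lambda'$. Suppose that both densities are in $W$ and $\Delta\ge n$, where $n\le\varepsilon N$. Apply Chernoff's bound to the agreeing and to the disagreeing nodes other than $v$. Whatever the inputs, the next separation $\Delta^+$ satisfies

$$\Pr(\Delta^+<\lambda''n)\le2e^{-cn}.\tag{8}$$

#### 4. $N_C$ in the subcritical phase: proof of Theorem 3(a)

Let $F_t$ be the set of nodes whose state at time $t$ is not the same for all signals, and let $n_t=|F_t|$. Then $N_C\le n_T$, and nodes outside $F_t$ have their free values.

A node other than $v$ belongs to $F_{t+1}$ only if it has at least two links from $F_t$, or exactly one that is pivotal. By (6), there are $\lambda_1<1$ and small $\varepsilon_1,\delta$ with the following property. While $n_t\le\varepsilon_1N$ and the free density is in $W$, the variable $n_{t+1}$ is conditionally dominated by $1+\mathrm{Bin}(N,\lambda_1n_t/N)$.

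We always have $\mathbb En_{t+1}\le1+\langle k\rangle\mathbb En_t$. Thus $\mathbb En_t\le C$ for $t\le t_0$, and $\Pr(n_{t_0}>\varepsilon_1N)\le C/N$. By Chernoff's bound and Lemma 2, the two conditions hold throughout $[t_0,T]$ except with probability $C/N+2Te^{-cN}$. Iterating the domination, and using $n_T\le N$ on the exceptional event, gives

$$\mathbb En_T\le C+(1-\lambda_1)^{-1}+2NTe^{-cN}.$$

This is bounded for $T\le e^{cN/2}$. ∎

#### 5. $N_C$ in the supercritical phase: proof of Theorem 3(b, c)

First let $T\le\tau_0N$, with $\tau_0$ small. Write $X_t(u)$ for the trajectory under the signal $u\in\{0,1\}^T$, and let $U$ be a uniform signal. By Lemma 2 and a union bound, w.h.p. all $2^T$ trajectories have density in $W$ from time $t_0$ on. Fix a set $O$ of $\lceil T/\varepsilon\rceil$ nodes other than $v$.

Call a time $t$ *effective* if flipping $U_t$ alone changes $X_T(U)$. Call it *decisive* if every signal that first differs from $U$ at time $t$ produces a different final state on $O$. Decisive times are effective.

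At a decisive time, $U_{<t}$ and $X_T(U)|_O$ determine $U_t$. Let $H_O$ be the entropy in bits of $X_T(U)|_O$ for fixed $G$. The chain rule and (5) give

$$\sum_t\Pr(t\text{ decisive}\mid G)\le H_O\le H(x,T)\le\sum_t\Pr(t\text{ effective}\mid G).\tag{9}$$

Fix a large integer $s$. Let $\Gamma_t$ be the event that flipping $U_t$ alone changes at least $\lambda^{s/2}$ nodes at time $t+s$. We consider $\ln N\le t\le T-C\ln N$, which omits $o(T)$ times. Below, $o_s(1)$ denotes an error that vanishes, uniformly in $t$, when first $N\to\infty$ and then $s\to\infty$.

*Early growth.* Condition on the snapshots and inputs up to time $t$. The density is $\pi+o(1)$ in probability. By (6), the numbers of changed nodes over the next $s$ steps converge to a Galton–Watson process with Poisson$(\lambda)$ offspring. This process survives with probability $S$, and on survival it grows like $\lambda^s$ [22]. Hence the conditional probability of $\Gamma_t$ differs from $S$ by $o_s(1)$ in mean, and

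$$\Pr(t\text{ effective},\ \Gamma_t^c)=o_s(1).$$

*Later inputs cannot repair the change.* Up to layer $t+s$, consider the descendants in $G$ of $(v,t)$, and those of $(v,t+1),\dots,(v,t+s)$. Both sets have bounded expected size. By the first line of (6), they are disjoint w.h.p., in which case the later inputs do not affect the first set. So on $\Gamma_t$, apart from probability $o(1)$, every signal that first differs from $U$ at time $t$ gives separation at least $\lambda^{s/2}$ at time $t+s$.

At time $t+s+j$ these signals have at most $2^{s+j}$ distinct prefixes. Put $n^{(j)}=\min\{(\lambda'')^j\lambda^{s/2},\varepsilon N\}$. By (8), the probability that some separation falls below $n^{(j)}$ at some time $t+s+j$, while the densities stay in $W$, is at most

$$\sum_{j=0}^{T-s}2^{s+j+1}e^{-cn^{(j)}}=o_s(1),$$

provided that $\tau_0\ln2<c\varepsilon$. Otherwise all separations are at least $\varepsilon N$ at time $T-1$. By Lemma 4, each such pair then agrees on $O$ at time $T$ with probability at most $(1-\varepsilon)^{|O|}\le e^{-T}$. There are at most $2^T$ pairs, so

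$$\Pr(\Gamma_t,\ t\text{ not decisive})=o_s(1).$$

*Conclusion.* The indicators of $\Gamma_t$, centered by their conditional probabilities, are uncorrelated at lags of $s$ or more. Their sum is therefore $o(T)$ in $L^1$. Letting $s\to\infty$, we find that the numbers of decisive and of effective times are both $ST+o(T)$ in $L^1$. By (9), both $H_O/T$ and $H(x,T)/T$ tend to $S$ in probability. This proves (c).

In particular, w.h.p. $R_T(x)$ induces at least $2^{ST/2}$ patterns on $O$. Let $n\ge1$ be the size of the largest controllable subset of $O$. The Sauer–Shelah lemma [23] bounds the number of patterns by $\sum_{j\le n}\binom{|O|}{j}\le(e|O|/n)^n$. Since $|O|=O(T)$, this forces $n\ge cT$.

For $\tau_0N<T\le e^{cN}$, run freely until the last $\lfloor\tau_0N/2\rfloor$ steps. The density is then in $W$ w.h.p., and we apply the result just proved with $\mathcal M=W$. The upper bound in (b) follows from $2^{N_C}\le|R_T(x)|\le2^{\min(T,N)}$. ∎

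#### 6. Steering time: proof of Theorem 4

*Part (a).* We show that the two-replica chain forgets its starting point at a rate independent of $N$, and then apply Lemma 1.

After $t_0$ free steps, both densities are in $W$ except with probability $Ce^{-cN}$, so assume that they start there. Modify the dynamics as follows: when a replica has density outside $W$, its next state is a fresh sample of independent Bernoulli$(\pi)$ variables, not recorded in $G$. By Lemma 2, this changes each $K_x$ by at most $Te^{-cN}$ in expected total variation. The second inequality of Lemma 1 also holds for the modified process.

Let $\mathcal P$ be the transition kernel of the modified pair. From any pair of states, both next densities are in $W$ except with probability $e^{-cN}$.

*Small separation.* Let $\Lambda_0$ be the indicator that some density is outside $W$. Choose $n_0\ge2$ with $(1-1/n_0)\lambda''>1$, and put

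$$\Lambda_1=\frac{\mathbf 1\{\Lambda_0=0,\ \Delta<\varepsilon N\}}{n_0+\Delta}.$$

We claim that, whenever $\Lambda_0=0$,

$$\mathcal P\Lambda_1\le(1-c)\Lambda_1+e^{-cN}.\tag{10}$$

For $\Delta\ge\varepsilon N$ this follows from (8). For $\Delta<\varepsilon N$, assume $\theta\le1/2$; otherwise exchange agreements and disagreements in what follows. Let $X$ be the next number of disagreements. Fewer than $\varepsilon N$ nodes agree with probability at most $e^{-cN}$, so it suffices to bound $\mathbb E(n_0+X)^{-1}$.

The replicas are independent at $v$, where agreement and disagreement each have probability at least $\sigma^2$ for small $\delta$. Thus $X$ is a sum of independent indicators with mean $\mu\ge\lambda''\Delta+\sigma^2$ and variance at most $\mu$. The identity $1/y=1/a-(y-a)/a^2+(y-a)^2/(a^2y)$, with $y=n_0+X$ and $a=n_0+\mu$, gives

$$\mathbb E\frac1{n_0+X}\le\frac1{n_0+\mu}+\frac{\mu}{n_0(n_0+\mu)^2}\le\frac1{n_0+(1-1/n_0)\mu}\le\frac{1-c}{n_0+\Delta}.$$

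This proves (10).

*Large separation.* The type $z_*=(\pi,\pi,2\sigma^2(1-r_*))$ is fixed by $\Psi$ and gives positive probability to all four pairs of symbols. The Jacobian there is triangular with diagonal entries $f'(\pi),f'(\pi),g'(r_*)$. So $z_*$ attracts a neighborhood exponentially fast.

By (7), some iterate of $\Psi$ maps the part of the slice with $\varepsilon\le d\le1-\varepsilon$ into the interior of that neighborhood. After decreasing $\delta$, the same holds for all types with $m,m'\in W$ and $\varepsilon\le d\le1-\varepsilon$. As $\Psi$ is Lipschitz, for a large constant $\ell$ all these types satisfy

$$|\Psi^\ell(z)-z_*|\le\tfrac12|z-z_*|.\tag{11}$$

The random type after $\ell$ steps differs from $\Psi^\ell(z)$ by $O(N^{-1/2})$ in mean. We also take $\ell$ so large that $(1-c)^\ell\le1/4$, with $c$ from (10).

*Drift.* Define

$$\Lambda=\sqrt N\,|z-z_*|+N^2\Lambda_1+N^3\Lambda_0.$$

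Then $\mathcal P^\ell\Lambda\le\Lambda/2+b$ for a constant $b$, as we check in three cases.

* If $\Lambda_0=1$, then $\mathcal P^\ell\Lambda=O(N^2)$, while $\Lambda\ge N^3$.
* If $\Lambda_1>0$, then $N^2\Lambda_1\ge N$, and (10) gives $\mathcal P^\ell\Lambda\le O(\sqrt N)+N^2\Lambda_1/4$.
* If $\Lambda_0=\Lambda_1=0$, the last two terms contribute $o(1)$ after $\ell$ steps, and (11) applies.

*Coupling.* We follow the proof of Harris' theorem by Hairer and Mattingly [24]. For two configurations $w,w'$ of the pair chain, put $y=\Lambda(w)+\Lambda(w')$. If $y<8b$, both types are within $O(N^{-1/2})$ of $z_*$. The one-step laws are product measures, so by Lemma 3 they overlap by some $\gamma\in(0,1]$. The same is then true after $\ell$ steps.

Put $\beta=\gamma/(2b)$, and give $(w,w')$ the cost $\mathbf 1\{w\ne w'\}(2+\beta y)$. Under a maximal coupling of $\mathcal P^\ell$, the expected new cost is at most

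$$2+\tfrac34\beta y\quad\text{if }y\ge8b,\qquad 2-\gamma+\tfrac12\beta y\quad\text{if }y<8b.$$

In both cases the cost contracts by a factor less than one that does not depend on $N$. Hence

$$\|\mathcal P^T(w,\cdot)-\mathcal P^T(w',\cdot)\|_{\rm TV}\le CN^3e^{-cT}.$$

This bounds the differences between the collision probabilities of the modified process. By Lemma 1,

$$\Pr\big(\Phi_T(x')\notin R_T(x)\big)\le CTe^{-cN}+C\,2^{N/2}N^{3/2}e^{-cT/2}.$$

For $T=\lfloor\tau_1N\rfloor$ with $\tau_1$ large, this is exponentially small in $N$. Steering persists at later times, which proves (a).

*Part (b).* Except with exponentially small probability, the two random states have densities in $W$ and separation at least $\varepsilon N$. By Lemma 2 and (8), under any fixed pair of signals this persists up to time $T$ except with probability $CTe^{-cN}$. A union bound over the $4^T$ pairs proves the first claim for small $\tau_0$.

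The same estimate holds for free evolution. Apply it to all pairs among $\lceil e^{cN/4}\rceil$ independent random initial states. For $T\le e^{cN/4}$, their images are distinct w.h.p., which proves the second claim.

*Part (c).* Take $\mathcal M=[0,1]$, and divide time into blocks of length $\lceil\tau_1N\rceil$. At the start of a block, the free states of $x$ and $x'$ are independent of its snapshots. By (a), steering within that block fails with conditional probability at most $e^{-cN}$. Success in any one block suffices. A constant number of blocks reduces the failure probability to $8^{-N}$, and we take a union bound over the $4^N$ pairs.

Finally, reserve the last $\lfloor\tau_0N\rfloor$ steps. For large $\tau_2$, all initial states can be steered to one common state on a fixed free trajectory before these steps begin. That state is independent of the remaining snapshots. Theorem 3(b) supplies a set of at least $cN$ nodes controllable from it, and hence from every initial state. ∎
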